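# Optimal structured variable selection under general heredity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredity principles reduce the number of models that must be told apart, so they should make weaker effects identifiable. We determine how much weaker. The parent relation may be any acyclic graph, heredity may be strong or weak, and the predictors may be correlated and far more numerous than the observations. An iterated structured garrote, computed by linear programming, returns the least squares estimate on the true model at signal strength of order $\sigma\sqrt{\log N/n}$. Here $N$ depends on the size of the true model, the effects eligible to enter it and the degrees of the graph, rather than on the total number of predictors. Only eigenvalue conditions are placed on the design, and under strong heredity parent effects may vanish. For asymptotically isometric designs and a broad class of graphs, the method attains the exact minimax threshold.

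## 1. Introduction

Regression models with interactions or polynomial terms have many predictors, and these predictors are related to one another. Consider

$$Y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix and $E\exp(v'\varepsilon)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. This includes $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Each effect $j$ has a set $\mathcal D_j$ of parents, and the parent relation is acyclic. For example, the parents of $X_1X_2X_3$ are $X_1X_2$, $X_1X_3$ and $X_2X_3$. Effects without parents are called roots. A set of effects is *strongly hereditary* if it contains all parents of its members, and *weakly hereditary* if it contains at least one parent of each nonroot member [Hamada and Wu (1992), Chipman (1996)].

Yuan, Joseph and Zou (2009) imposed these principles through linear constraints on the shrinkage factors of the nonnegative garrote [Breiman (1995)]. Their main theorem gives selection consistency and root-$n$ consistency for either principle and any parent relation. It assumes that $p$ and $\beta$ are fixed and that $X'X/n$ has a positive definite limit. Unstructured methods have the same properties in that setting, so the theorem does not measure what heredity contributes.

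Much of the later theory concerns two-way interactions. Choi, Li and Zhu (2010) proved an oracle property under strong heredity with a slowly growing number of factors. Hao, Feng and Zhang (2018) proved selection consistency of a two-stage Lasso for $p\gg n$. They use an irrepresentable condition and need each main effect to be at least of order $\sqrt{\log p/n}$. She, Wang and Jiang (2018) and Ye and Yang (2019) obtained estimation rates. Ye and Yang found that weak heredity often leaves the minimax rate unchanged, and asked in their Section 5.2 how it differs from no heredity for model identification.

For general graphs under strong heredity, Bach (2009) proved selection consistency under an irrepresentable-type condition, with bounds involving the degrees of the graph. Baraniuk et al. (2010), Huang, Zhang and Metaxas (2011) and Hegde, Indyk and Schmidt (2015) bounded the estimation error for tree and graph sparsity. Soni and Haupt (2014) studied the limits of support recovery on trees, and Liu et al. (2025) found the order of the selection threshold under simultaneous group and elementwise sparsity. Without structure, the exact threshold for $s$ active effects in an orthogonal design is $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$ [Butucea et al. (2018)]. We know of no earlier result identifying the signal strength needed under a general heredity structure.

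In this paper we do so, keeping the generality of the parent relation in Yuan, Joseph and Zou (2009). Our estimator is a modification of theirs. It coincides with the oracle least squares estimate, allows $p\gg n$ and any restricted condition number, and needs no irrepresentable condition. Its signal requirement replaces $p$ by a local quantity $N$, and replaces the smallest coefficient by an average over effects that can only be dropped together.

Weak heredity is the harder case. Best subset selection is then NP-hard even in orthogonal designs, and the original convex constraints are too loose to avoid the factor $\log p$. We use a tighter relaxation and show that its fractional points cannot overfit the noise.

Section 2 presents the method and the main theorem. Section 3 proves optimality, and Section 4 treats computation and tuning. Examples are given in Section 5 and remarks in Section 6. All proofs are in the Appendix.

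## 2. Structured variable selection and estimation

The garrote multiplies a preliminary estimate $z$ by shrinkage factors $\theta$. When $X'X/n=I$ and $z$ is the least squares estimate, its loss is proportional to $\sum_j(1-\theta_j)^2z_j^2$, up to an additive constant. We use the linear loss that agrees with this at $0$ and $1$:

$$\min_{\theta\in\mathcal P}\ \sum_{j=1}^p(1-\theta_j)z_j^2+\tau^2\sum_{j=1}^p\theta_j. \tag{2.1}$$

The polytope $\mathcal P\subset[0,1]^p$ expresses heredity and is specified below.

Since least squares is unavailable for $p>n$, we update $z$ iteratively. Let $0<\mu\le L$ be the eigenvalue bounds of Section 2.3. For a tuning parameter $\tau>0$, put

$$\kappa=\frac L\mu,\qquad\gamma=1-\frac1{3\kappa},\qquad \tau_0=\max\Big\{\tau,\frac{\|Y\|}{\sqrt{n\mu}}\Big\},\qquad\tau_t=\max\{\tau,\gamma^t\tau_0\}.$$

Write $v_S$ for the vector that equals $v$ on $S$ and zero elsewhere. Starting from $b^0=0$, repeat the following for $t=0,\dots,T$.

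1. Set $z^t=b^t+X'(Y-Xb^t)/(nL)$.
2. Let $\theta^t$ be any solution of (2.1) with $z^t$ and $\tau_t$ in place of $z$ and $\tau$.
3. Set $S_t=\{j:\theta_j^t\ge1/2\}$ and $b^{t+1}=z^t_{S_t}$.

The selected model is $\hat A=S_T$, and $\hat\beta$ is the least squares estimate on $\hat A$. The gradient step and the decreasing thresholds come from iterative hard thresholding [Blumensath and Davies (2009), Ndaoud (2020)]. Comparing such iterates with the oracle estimate is also a known device; see, for example, Liu et al. (2025).

### 2.1. Strong heredity principles

Here we keep the constraints of Yuan, Joseph and Zou (2009):

$$\mathcal P=\{\theta\in[0,1]^p:\ \theta_j\le\theta_i\text{ for all }j\text{ and }i\in\mathcal D_j\}. \tag{2.2}$$

Every upper level set of such a $\theta$ is hereditary. Hence $\mathcal P$ is the convex hull of the indicators of hereditary sets.

### 2.2. Weak heredity principles

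Minimizing (2.1) over weakly hereditary indicators is NP-hard. If $z$ is very large on the two-way interactions that form the edges of a graph and is zero elsewhere, the selected main effects form a minimum vertex cover.

The original relaxation is $\theta_j\le\sum_{i\in\mathcal D_j}\theta_i$. To see its weakness, take an interaction $J$ of $M$ out of $q$ factors. Set $\theta_I=|I|!/M!$ for nonempty $I\subset J$, and zero elsewhere. This vector is feasible and has $\theta_J=1$, but its entries sum to less than 3 for every $M$. With an orthogonal design and pure Gaussian noise, the empty model is therefore selected consistently only if $\tau^2\ge(2/3-o(1))\sigma^2\log\binom qM/n$.

We use instead the flow relaxation of the directed Steiner problem [Wong (1984)]. Add a node $0$ with an arc to every root, and draw an arc $i\to j$ for every $i\in\mathcal D_j$. Let $\mathcal P$ consist of those $\theta\in[0,1]^p$ for which there are arc capacities $x_{ij}\ge0$ such that, for every $j$,

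$$\sum_i x_{ij}=\theta_j\quad\text{and}\quad x\text{ supports a flow of value }\theta_j\text{ from }0\text{ to }j. \tag{2.3}$$

The flows to different effects do not compete for capacity. These constraints are linear, and they imply the original ones.

This relaxation can have a large integrality gap [Zosin and Khuller (2002)], so approximation guarantees do not justify it. Our argument is that each of its points is dominated by a mixture of trees that may move both down and up the hierarchy. Such trees need not be hereditary, but there are few enough of them to control the noise.

### 2.3. Theoretical properties

Fix either principle and the corresponding $\mathcal P$. We use the following notation.

- $\Delta\ge1$ bounds the number of children of an effect.
- $d\ge1$ bounds the number of parents under weak heredity. Under strong heredity we set $d=1$.
- $h$ is the largest, over all effects $j$, of the length of a shortest directed path from $0$ to $j$.
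- For hereditary $A$, the eligible effects are $\partial A=\{j\notin A:A\cup\{j\}\text{ is hereditary}\}$.

A *step* is a downward move along an arc or, under weak heredity only, an upward move from an effect to one of its parents. A set $V$ of effects is *linked* if each member can be reached from $0$ by steps through $V$. Hereditary sets are linked, and so are unions of linked sets. With $G=X'X/n$, the design condition is as follows.

**(R)** For every nonempty linked $V$ with $|V|\le K$, the eigenvalues of $G_{VV}$ lie in $[\mu,L]$.

This is implied by the usual sparse eigenvalue condition of order $K$.

Let $A$ be hereditary, with $\beta_j=0$ for $j\notin A$. Let $\beta^o$ be the least squares estimate on $A$. The *strength* $\rho$ of $(\beta,A)$ is the largest number such that

$$\sum_{j\in A}(1-\theta_j)\beta_j^2\ge\rho^2\sum_{j\in A}(1-\theta_j)\qquad\text{for all }\theta\in\mathcal P, \tag{2.4}$$

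with $\rho=\infty$ if $A$ is empty. Always $\rho\ge\min_{j\in A}|\beta_j|$. Under strong heredity,

$$\rho^2=\min\Big\{\frac{\|\beta_{A\setminus B}\|^2}{|A\setminus B|}:\ B\subsetneq A\text{ hereditary}\Big\}.$$

For instance, let $A$ consist of $\ell\ge2$ main effects equal to zero and all their two-way interactions, each of magnitude $a$. Dropping $i$ main effects drops at least $i(\ell-1)/2$ interactions, so $\rho^2=a^2(\ell-1)/(\ell+1)$. The missing main effects cost almost nothing when $\ell$ is large.

For $\eta\in(0,1]$, an integer $s\ge1$ and a number $N\ge2$, define

$$g=\eta+16\sqrt{\kappa(\kappa-1)},\qquad
\nu=(1+\eta)\sigma\sqrt{\frac{2\log(4096N/\eta^2)}{nL}},\qquad
\omega=\sigma\sqrt{\frac{2\log(sN^\eta)}{n\mu}}.$$

Throughout, $C_0=130000$. We have not tried to optimize this constant.

**Theorem 1.** *Under either heredity principle, let $A$ be a hereditary set containing the support of $\beta$. Suppose that*

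$$|A|\le s,\qquad N\ge\max\{2,s,|\partial A|,\Delta d\},$$

*and that (R) holds with $K\ge C_0\kappa^2(s+h)/\eta^4$. Then, with probability at least $1-6N^{-\eta}$, we have $\hat A=A$ and $\hat\beta=\beta^o$ for all $\tau$ and $T$ satisfying*

$$(1+g)\nu\le\tau\le\frac{\rho-\omega}{1+g},\qquad
T\ge2+3\kappa\log\frac{72\kappa\sqrt s\,\tau_0}{\eta^3\tau}. \tag{2.5}$$

Such a $\tau$ exists as soon as

$$\rho\ge(1+g)^2\nu+\omega. \tag{2.6}$$

For fixed $\mu$, $L$ and $\eta$, the right side is of order $\sigma\sqrt{\log N/n}$.

In the setting of Yuan, Joseph and Zou (2009), (R) holds eventually for every $K$, with fixed $\mu$ and $L$. Their penalty $\lambda_n$ corresponds to $2n\tau^2$. Taking $\eta=1$ and $N=\lambda_n$ gives $P(\hat A=A,\hat\beta=\beta^o)\to1$ whenever $\lambda_n\to\infty$ and $\lambda_n=o(n)$. Thus our estimator has both of their consistency properties, together with oracle efficiency, over a wider range than their $\lambda_n=o(\sqrt n)$.

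## 3. Optimality

In this section $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and all quantities may depend on $n$. The first result shows that no method, whatever its running time, can avoid paying for the eligible effects.

**Theorem 2.** *Let $B$ be hereditary with $|\partial B|\to\infty$, and let $1\le\ell\le|\partial B|/2$. Suppose that (R) holds with $K\ge|B|+2$ and with $\mu,L$ bounded away from $0$ and $\infty$. Draw $U$ uniformly from the $\ell$-subsets of $\partial B$, and let $\beta=a1_{B\cup U}$. If, for a fixed $\zeta\in(0,1)$,*

$$0<a\le(1-\zeta)\frac{\sqrt\mu}{L}\,\frac{\sigma}{\sqrt n}\Big(\sqrt{2\log|\partial B|}+\sqrt{2\log\ell}\Big),$$

*then every selection rule returns $B\cup U$ with probability tending to zero.*

To compare the two bounds, define

$$F(i)=\max\{|\partial B|:B\text{ hereditary},\ |B|\le i\},\qquad N(i)=\max\{2,i,F(i),\Delta d\}.$$

For fixed $\mu$ and $L$, Theorem 1 with $N=N(s)$ has the optimal order whenever $\log F(\lfloor s/2\rfloor)\asymp\log N(s)\to\infty$. As $\mu$ and $L$ approach one, the constants can be matched too.

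**Theorem 3.** *Let $N=N(s)\to\infty$ and assume that*

$$\log F(\lfloor s/2\rfloor)\sim\log N. \tag{3.1}$$

*Suppose that (R) holds with $\mu\to1$, $L\to1$ and $K/(s+h)\to\infty$. Put*

$$a^*=\frac\sigma{\sqrt n}\Big(\sqrt{2\log N}+\sqrt{2\log s}\Big)$$

*and fix $\zeta\in(0,1)$.*

*(a) With $\eta\to0$ sufficiently slowly, $\tau=(1+g)\nu$ and $T$ as in (2.5), we have $P(\hat A=A,\hat\beta=\beta^o)\to1$ uniformly over hereditary models with $|A|\le s$ and $\rho\ge(1+\zeta)a^*$.*

*(b) For every selection rule, the smallest probability of correct selection over hereditary models with $|A|\le s$ and $\min_{j\in A}|\beta_j|\ge(1-\zeta)a^*$ tends to zero.*

*Under weak heredity, (3.1) holds for every graph with $s\ge8h$, $F(\lfloor s/2\rfloor)\ge s$ and $\log d=o(\log N)$.*

Two consequences hold under these conditions. The flow relaxation loses nothing at first order relative to exhaustive search. Also, replacing the smallest coefficient by the strength $\rho$ enlarges the parameter class without raising the threshold.

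## 4. Computation

Under strong heredity, (2.1) is a maximum closure problem and is solved by one minimum cut [Picard (1976)]. Under weak heredity it is a linear program with $O(p^2d)$ variables and constraints. By (2.5), a logarithmic number of these problems suffices for fixed $\kappa$.

The threshold in Theorem 3 depends on $s$, but it can be chosen from the data. Let $\bar s$ be an upper bound on the model size. For $i=1,\dots,\bar s$, let $\tau(i)$ be the value of $(1+g)\nu$ at $N=N(i)$. Run the method with $\tau(i)$, taking $T$ as in (2.5) with $s=i$. Among the resulting models that are hereditary and have at most $\bar s$ effects, choose one minimizing

$$\operatorname{RSS}(S)+nL\sum_{i=1}^{|S|}\tau(i)^2, \tag{4.1}$$

where $\operatorname{RSS}(S)$ is the least squares residual sum of squares. Return the empty model if there is no such candidate.

**Theorem 4.** *Suppose that (R) holds with $K\ge C_0\kappa^2(\bar s+h)/\eta^4$. Let the true hereditary model $A$ have size $s$, where $1\le s\le\bar s$, and let (2.6) hold with $N=N(s)$. Then (4.1) selects $A$ with probability at least $1-6N(s)^{-\eta}$.*

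The same proof applies when $N(\cdot)$ is replaced by any nondecreasing upper bound.

## 5. Examples

In both examples the noise is independent of $X$, and the theorems are applied conditionally on $X$.

### 5.1. Interactions in supersaturated designs

Consider all products of at most $M$ distinct factors among $q$, where $2\le M\le s\le q$ and $q\to\infty$. Let the factor levels be independent random signs. The products form a bounded orthonormal system, and $h\le M$. By Theorem 12.31 of Foucart and Rauhut (2013), their restricted isometry constant of order $K$ is $O(\sqrt{K\log^4p/n})$ with probability tending to one, provided this bound tends to zero. The design condition of Theorem 3 therefore holds if $n/(s\log^4p)\to\infty$.

Under strong heredity, an eligible interaction is determined by any two of its parents. Hence $F(s)\le q+s^2$, while $\Delta d\le q$. Under weak heredity, $F(s)\le q(s+1)$ and $\Delta d\le qM\le qs$. The empty model and a model with $\lfloor s/2\rfloor$ main effects show that $F(\lfloor s/2\rfloor)$ is of order $q+s^2$ and $qs$, respectively. So (3.1) holds and we obtain the following thresholds. The last column takes $M$ fixed and $s=q^{\alpha+o(1)}$.

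| Principle | Order of $N$ | Limit of $a^*\big/\big(\sigma\sqrt{2\log q/n}\big)$ |
|---|---|---|
| No heredity | $p$ | $\sqrt M+\sqrt\alpha$ |
| Weak heredity | $qs$ | $\sqrt{1+\alpha}+\sqrt\alpha$ |
| Strong heredity | $q+s^2$ | $\sqrt{\max(1,2\alpha)}+\sqrt\alpha$ |

Under either principle, the threshold does not depend on the order of the interactions. For $M=2$ and $0<\alpha<1$ the three thresholds are distinct, which answers the question of Ye and Yang (2019) in terms of exact selection.

### 5.2. Correlated Gaussian predictors

Let the graph be arbitrary, and let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. There are at most $s+|\partial A|\le2N$ roots, so at most $2N$ steps leave any node. Counting spanning trees shows that at most $(8N)^i$ linked sets have size $i$.

The extreme singular values of an $n\times i$ standard Gaussian matrix lie within $\sqrt n\pm(\sqrt i+x)$ with probability at least $1-2\exp(-x^2/2)$ [Davidson and Szarek (2001)]. A union bound gives (R) with high probability once $n$ is a large multiple of $K\log N$. Thus exact selection requires only

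$$n\gtrsim(s+h)\log N,\qquad\rho\gtrsim\sigma\sqrt{\log N/n}.$$

## 6. Discussions

The benefit of heredity for selection is measured by the effects that are eligible to enter the true model. A garrote with suitable linear constraints realizes this benefit on general graphs and with correlated predictors. Since a model that mixes the two principles is weakly hereditary, the weak heredity results also apply to mixed structures.

Some limitations remain. The constant is exact only as $\mu,L\to1$, and the tuning uses $\sigma$ and the eigenvalue bounds. The factor $d$ comes from upward steps in the proof, and we do not know whether it can be removed for graphs with very many parents. Finally, the minimax statements concern a common strength $\rho$. If main effects are known to be much larger than interactions, a stagewise method may use a lower threshold for the latter.

## Appendix: Proofs

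A *tree* is a rooted tree whose edges, directed away from its *top*, are steps. We identify a tree or forest with its set of effects when taking sizes or subvectors.

### A.1. Combinatorial lemmas

We use the following result of Bang-Jensen, Frank and Jackson (1995). Post and Swamy (2015) used it in a similar way to decompose solutions of flow programs.

**Packing theorem.** *Let a directed multigraph have a distinguished node $0$, and suppose that every other node has in-degree at least its out-degree. Let $\lambda(j)$ be the largest number of arc-disjoint paths from $0$ to $j$. For every integer $J\ge1$ there are $J$ arc-disjoint out-trees rooted at $0$, not necessarily spanning, such that each $j\ne0$ belongs to at least $\min\{J,\lambda(j)\}$ of them.*

**Lemma 1.** *If $A$ is hereditary and $\theta\in\mathcal P$, then $1_A$ and the coordinatewise maximum $\theta\vee1_A$ belong to $\mathcal P$.*

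*Proof.* This is immediate for (2.2). For (2.3), choose for each $j\in A$ one incoming arc from $A\cup\{0\}$. By acyclicity these arcs form a tree with top $0$. Giving them capacity one proves $1_A\in\mathcal P$.

For $\theta\vee1_A$, use these capacities on arcs with head in $A$, and keep the capacities of $\theta$ on all other arcs. For $j\notin A$, decompose the old flow to $j$ into paths. Replace the part of each path up to its last node in $A\cup\{0\}$ by the corresponding path in the tree. The total flow is $\theta_j\le1$, so the new capacities are respected. ∎

**Lemma 2.** *Let $A$ be hereditary, $\theta\in\mathcal P$, $c\in\{1,2\}$ and $f=\sum_{j\notin A}\theta_j$. There are $f_0,f_1\ge0$ with $f_0+f_1=f$, and a random forest $\mathcal F$ outside $A$ with all tops in $\partial A$, such that:*

*(i) $P(j\in\mathcal F)\ge\min\{1,c\theta_j\}$ for all $j\notin A$;*

*(ii) the expected number of trees is at most $cf_0$, and the expected numbers of downward and upward steps are each at most $cf_1$.*

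*In particular, $A\cup\mathcal F$ is linked and $E|\mathcal F|\le2cf$.*

*Proof.* Under strong heredity, let $\mathcal F$ contain those $j\notin A$ for which $c\theta_j$ exceeds a common uniform variable on $(0,1)$. Its members in $\partial A$ are the tops. Every other member has a parent outside $A$, which is in $\mathcal F$ by (2.2). Attach it to such a parent. The claims hold with $f_0=\sum_{j\in\partial A}\theta_j$.

Under weak heredity, first suppose that the capacities $x$ are rational, and choose $J$ so that $Jx$ is integral. Form a multigraph on $A^c\cup\{0\}$ with the following arcs:

- for $j\in\partial A$, take $Jc\sum_{i\in A\cup\{0\}}x_{ij}$ copies of $0\to j$;
- for each arc $i\to j$ between effects outside $A$, take $Jcx_{ij}$ copies in each direction.

Every effect has in-degree at least its out-degree. Keeping the part of each flow path after its last node in $A\cup\{0\}$ shows that $\lambda(j)\ge Jc\theta_j$, by integrality of maximum flows.

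Apply the packing theorem, choose one of the $J$ trees uniformly, and delete node $0$. This gives (i). Let $f_0$ be the total capacity $x$ from $A\cup\{0\}$ to $A^c$, and $f_1$ the total capacity within $A^c$. Then $f_0+f_1=f$ by (2.3), and arc-disjointness gives (ii).

The constraints on $\theta$, $x$ and the flows define a rational polytope, so its rational points are dense. There are finitely many forests, so the general case follows by taking a convergent subsequence of their distributions. ∎

The next lemma is a standard way of cutting a tree into blocks; compare Huang, Zhang and Metaxas (2011).

**Lemma 3.** *For any integer $k\ge1$, a tree with $r$ steps is a union of edge-disjoint subtrees. One contains the top and has fewer than $k$ steps. There are at most $r/k$ others, each with between $k$ and $2k-1$ steps.*

*Proof.* While at least $k$ steps remain, choose a vertex with at least $k$ steps below it that is farthest from the top. Each branch at this vertex has at most $k$ steps, so some of the branches together have between $k$ and $2k-1$ steps. Remove them, keeping the vertex, and repeat. ∎

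### A.2. Design and noise bounds

In Sections A.2 and A.3 we work under the assumptions of Theorem 1 and put

$$k=\lceil21000\kappa^2(s+h)/\eta^4\rceil,\qquad\delta=1-1/\kappa,\qquad\xi=X'(Y-X\beta^o)/(nL).$$

Then $6k\le K$ and $\xi_A=0$. Any tree with fewer than $2k$ steps lies in a linked set of size at most $2k+h\le3k$, obtained by adding a shortest path from $0$ to its top.

For $\theta\in\mathcal P$, write

$$m=\sum_{j\in A}(1-\theta_j),\quad f=\sum_{j\notin A}\theta_j,\quad
\|v\|_-^2=\sum_{j\in A}(1-\theta_j)v_j^2,\quad\|v\|_+^2=\sum_{j\notin A}\theta_jv_j^2.$$

**Lemma 4.** *Let $e$ be supported in a linked set of size at most $3k$, and let $u=(I-G/L)e$. Then $\|u_V\|\le\delta\|e\|$ whenever $V$ lies in a linked set of size at most $3k$. Moreover, for every $\theta\in\mathcal P$,*

$$H^2:=\|u_A\|^2+\|u\|_+^2\le\delta^2\|e\|^2\Big(1+\frac{s+2f}k\Big). \tag{A.1}$$

*Proof.* On the union of the two linked sets, the principal submatrix of $I-G/L$ has eigenvalues in $[0,\delta]$. This proves the first claim.

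For a linked set $V$ of any size, apply Lemma 3 to a spanning tree with top $0$. Summing over the pieces gives $\|u_V\|^2\le\delta^2\|e\|^2(1+|V|/k)$. Now take $\mathcal F$ from Lemma 2 with $c=1$. We have $H^2\le E\|u_{A\cup\mathcal F}\|^2$ and $E|A\cup\mathcal F|\le s+2f$, which gives (A.1). ∎

**Lemma 5.** *With probability at least $1-6N^{-\eta}$, simultaneously for all $\theta\in\mathcal P$,*

$$\|\xi\|_+\le\nu\sqrt f\qquad\text{and}\qquad\|\beta^o\|_-\ge(\rho-\omega)\sqrt m. \tag{A.2}$$

*The second inequality is read as trivial when $m=0$.*

*Proof.* For $j\in A$, $\beta_j^o-\beta_j$ is sub-Gaussian with variance proxy at most $\sigma^2/(n\mu)$. Hence $\max_{j\in A}|\beta^o_j-\beta_j|\le\omega$ except with probability $2N^{-\eta}$. The second inequality follows from (2.4) and the triangle inequality.

For the first, note that $\xi=X'(I-P_A)\varepsilon/(nL)$, where $P_A$ projects onto the columns in $A$. Put $v_0=\sigma^2/(nL)$ and $w=\frac12\log(2/\eta)$. Let $Q$ be a tree outside $A$ with fewer than $2k$ steps. By (R), $E\exp(y'\xi_Q)\le\exp(v_0\|y\|^2/2)$ for all $y$. Averaging over a centered Gaussian $y$ on $Q$, with independent coordinates of variance $1/\{v_0(1+\eta)\}$, gives

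$$E\exp\Big\{\frac{\|\xi_Q\|^2}{2v_0(1+\eta)}\Big\}\le\Big(\frac{1+\eta}\eta\Big)^{|Q|/2}\le\exp(w|Q|). \tag{A.3}$$

Consider trees with a given top, $r_\downarrow$ downward steps and $r_\uparrow$ upward steps, and write $r=r_\downarrow+r_\uparrow$. There are at most $4^r$ plane tree shapes and $2^r$ assignments of directions. So there are at most $8^r\Delta^{r_\downarrow}d^{r_\uparrow}$ such trees.

Call $Q$ *small* if its top is in $\partial A$ and $r<k$, and *large* if $k\le r<2k$. Assign it the cost

$$c(Q)=r_\downarrow\log(32\Delta)+r_\uparrow\log(32d)+
\begin{cases}\log N,&Q\text{ small},\\ \log p,&Q\text{ large}.\end{cases}$$

Then $\sum_Q\exp\{-c(Q)\}\le2(4/3)^2<4$. By (A.3) and Markov's inequality, except with probability $4N^{-\eta}$, all small and large trees satisfy

$$\frac{\|\xi_Q\|^2}{2v_0(1+\eta)}\le c(Q)+\eta\log N+w|Q|. \tag{A.4}$$

There are at most $2N$ roots and $\Delta\le N$, so $p\le4N^h\le N^{h+2}$. Therefore $(\log p+\eta\log N)/k\le(\eta/2)\log N$.

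Now let $Q$ be a tree of any size outside $A$, with top in $\partial A$. Lemma 3 cuts it into one small tree and at most $r/k$ large ones. Their sizes sum to at most $1+2r$. Summing (A.4) over them yields

$$\frac{\|\xi_Q\|^2}{2v_0(1+\eta)}\le(1+\eta)\log N+w+r_\downarrow\log(32\Delta)+r_\uparrow\log(32d)+r\Big(\frac\eta2\log N+2w\Big).$$

Fix the noise on this event and take any $\theta\in\mathcal P$. Sum the last bound over the trees of the forest in Lemma 2 with $c=1$, and average over the forest. Since $\Delta d\le N$,

$$\begin{aligned}
\frac{\|\xi\|_+^2}{2v_0(1+\eta)}
&\le f_0\{(1+\eta)\log N+w\}+f_1\{\log(1024\Delta d)+\eta\log N+4w\}\\
&\le f(1+\eta)\log(4096N/\eta^2).
\end{aligned}$$

This is the first inequality of (A.2). ∎

### A.3. Proof of Theorem 1

We work on the event (A.2), which does not depend on $\tau$ or $T$. Let $e^t=b^t-\beta^o$ and $\Gamma=9\kappa/\eta$. We show by induction that

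$$\|e^t\|\le\Gamma\tau_t\sqrt s\quad\text{and}\quad e^t\text{ is supported in a linked set of size at most }k. \tag{A.5}$$

This holds at $t=0$, because $e^0=-\beta^o$ is supported in $A$ and $n\mu\|\beta^o\|^2\le\|X\beta^o\|^2\le\|Y\|^2$. Assume (A.5) at time $t$, and drop the index $t$ from $z$, $\theta$, $S$ and $e$. With $u$ and $H$ as in Lemma 4,

$$z=\beta^o+\xi+u.$$

*Optimality of $\theta$.* The vector $\theta$ maximizes $\sum_j\theta_j(z_j^2-\tau_t^2)$ over $\mathcal P$. By Lemma 1 we may compare it with $\theta\vee1_A$ and with $1_A$. These comparisons give, respectively,

$$\|z\|_-^2\le\tau_t^2m,\qquad\tau_t^2f\le\|z\|_+^2+\tau_t^2m. \tag{A.6}$$

Since $\|z\|_+\le\nu\sqrt f+H$, it follows that $(\tau_t-\nu)\sqrt f\le H+\tau_t\sqrt m$. Using $\tau_t\ge(1+g)\nu$ and $g\ge\eta$, we obtain

$$\max\{g\nu,\ \eta\tau_t/2\}\sqrt f\le H+\tau_t\sqrt m. \tag{A.7}$$

*Size of the next iterate.* By (A.1), (A.5), (A.7) and $m\le s\le k$,

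$$\frac\eta2\sqrt f\le\Gamma\sqrt s\Big(\sqrt2+\sqrt{2f/k}\Big)+\sqrt s.$$

Our choice of $k$ gives $\Gamma\sqrt{2s/k}\le\eta/4$. Also $\sqrt2\,\Gamma+1\le2\Gamma$. Hence $f\le64\Gamma^2s/\eta^2=5184\kappa^2s/\eta^4$, and $s+4f\le k$.

The forest of Lemma 2 with $c=2$ contains $S\setminus A$ almost surely and has mean size at most $4f$. Thus $S\cup A$ lies in a linked set of size at most $k$. This proves the support claim in (A.5) at time $t+1$. Lemma 4 now gives

$$\|u_{S\cup A}\|\le\delta\|e\|,\qquad H\le\sqrt2\,\delta\|e\|. \tag{A.8}$$

*Error of the next iterate.* We have the identity

$$e^{t+1}=u_{S\cup A}+\xi_{S\setminus A}-z_{A\setminus S}.$$

By the definition of $S$, (A.2) and (A.6),

$$\|\xi_{S\setminus A}\|\le\sqrt2\,\|\xi\|_+\le\nu\sqrt{2f},\qquad
\|z_{A\setminus S}\|\le\sqrt2\,\|z\|_-\le\tau_t\sqrt{2m}.$$

Combining these with (A.7) and (A.8),

$$\|e^{t+1}\|\le\delta\Big(1+\frac2g\Big)\|e\|+\sqrt2\Big(1+\frac1g\Big)\tau_t\sqrt m. \tag{A.9}$$

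Since $g\ge16(\kappa-1)$ and $g^2\ge256(\kappa-1)$,

$$\delta\Big(1+\frac4g+\frac2{g^2}\Big)\le1-\frac1\kappa+\frac1\kappa\Big(\frac14+\frac1{128}\Big)\le1-\frac2{3\kappa}. \tag{A.10}$$

Moreover, $\sqrt2(1+1/g)\le3/\eta=\Gamma/(3\kappa)$. So (A.9) and $m\le s$ give

$$\|e^{t+1}\|\le\gamma\Gamma\tau_t\sqrt s\le\Gamma\tau_{t+1}\sqrt s.$$

This completes the induction.

*Exact selection.* Let $T_1=\lceil3\kappa\log(\tau_0/\tau)\rceil$. For $t\ge T_1$ we have $\tau_t=\tau$. Then (A.6), (A.2) and (2.5) imply

$$\tau\sqrt m\ge\|z\|_-\ge\|\beta^o\|_--H\ge(1+g)\tau\sqrt m-H,$$

so that

$$\tau\sqrt m\le H/g. \tag{A.11}$$

Inserting this in (A.9), and using (A.8) and (A.10), gives $\|e^{t+1}\|\le\gamma\|e^t\|$. By the choice of $T$,

$$\|e^T\|\le\gamma^{T-T_1}\Gamma\tau\sqrt s<\eta^2\tau/8.$$

At time $T$, therefore, $H<\sqrt2\,\eta^2\tau/8$. From (A.11) and (A.7),

$$\sqrt m\le\frac H{\eta\tau}<\frac1{\sqrt2},\qquad\sqrt f\le\frac{4H}{\eta^2\tau}<\frac1{\sqrt2}.$$

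Hence $\theta_j^T>1/2$ on $A$ and $\theta_j^T<1/2$ outside $A$. Thus $\hat A=A$ and $\hat\beta=\beta^o$. ∎

### A.4. Proof of Theorem 2

Under the uniform prior, maximum likelihood has the largest probability of correct selection. It suffices to show that the true $U$ maximizes the likelihood with probability tending to zero, uniformly in $U$.

Let $X_j$ be the $j$th column of $X$, and put $Z_j=X_j'\varepsilon/(\sigma\sqrt n)$. For distinct $i,j\in\partial B$, the set $B\cup\{i,j\}$ is linked. By (R),

$$EZ_j^2\le L,\qquad2\mu\le E(Z_i-Z_j)^2=\|X_i-X_j\|^2/n\le2L.$$

If $U$ maximizes the likelihood, exchanging $i\in U$ for $j\in\partial B\setminus U$ cannot reduce the residual norm. This means $2\varepsilon'(X_j-X_i)\le a\|X_j-X_i\|^2$. Therefore

$$\max_{j\in\partial B\setminus U}Z_j+\max_{i\in U}(-Z_i)\le aL\sqrt n/\sigma. \tag{A.12}$$

The expected maximum of $r\ge1$ independent standard normal variables is at least $\sqrt{2\log r}-C$, for an absolute constant $C$. Apply the Sudakov–Fernique inequality and Gaussian concentration to each maximum in (A.12). Since $|\partial B\setminus U|\ge|\partial B|/2$, the left side is at least

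$$\sqrt\mu\Big(\sqrt{2\log|\partial B|}+\sqrt{2\log\ell}\Big)-O_p(1),$$

uniformly in $U$. The leading term diverges, and the right side of (A.12) is at most $1-\zeta$ times that term. So (A.12) has probability tending to zero. ∎

### A.5. Proof of Theorem 3

For (a), let $\eta\to0$ so slowly that $\eta\log N\to\infty$ and $K\ge C_0\kappa^2(s+h)/\eta^4$ eventually. Then $g\to0$ and $\log(1/\eta)=o(\log N)$. Hence $(1+g)^2\nu+\omega=(1+o(1))a^*$, and Theorem 1 applies with failure probability $6N^{-\eta}\to0$.

For (b), put $F'=F(\lfloor s/2\rfloor)$ and choose a hereditary $B$ with $|B|\le\lfloor s/2\rfloor$ and $|\partial B|=F'$. Take $\ell=\min\{\lceil s/2\rceil,\lfloor F'/2\rfloor\}$. Every model $B\cup U$ in Theorem 2 is hereditary and has at most $s$ effects. By (3.1) and $s\le N$, we have $\log\ell\ge\log s-o(\log N)$. Thus $a=(1-\zeta)a^*$ eventually satisfies the condition of Theorem 2 with $\zeta/2$ in place of $\zeta$.

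For the last assertion, let $A$ be weakly hereditary with $|A|\le s$. Apply Lemma 3 with $k=\lfloor s/8\rfloor$ to a spanning tree of $A\cup\{0\}$ made of downward steps. There are at most 17 pieces. Adding to each a shortest path from $0$ to its top gives a hereditary set of size at most $2k+h\le s/2$.

Every member of $\partial A$ belongs to one of these sets or is eligible for one of them. Hence $F(s)\le17(F'+s)\le34F'$. Likewise, the children of an effect belong to, or are eligible for, a shortest path to that effect. So we may take $\Delta\le h+F'\le2F'$. It follows that $F'\le N\le34dF'$, which gives (3.1). ∎

### A.6. Proof of Theorem 4

Work on the event (A.2) with $N=N(s)$, and write $\tau=\tau(s)$. By Theorem 1, $A$ is a candidate. Let $S\ne A$ be another candidate, and let $e$ be its least squares estimate minus $\beta^o$. Put $m=|A\setminus S|$ and $f=|S\setminus A|$.

The set $S\cup A$ is linked and has size at most $2\bar s\le K$. By (R), and by (A.2) with $\theta=1_S$,

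$$\begin{aligned}
\frac{\operatorname{RSS}(S)-\operatorname{RSS}(A)}n
&=e'Ge-2L\xi'e\\
&\ge\mu\|\beta^o_{A\setminus S}\|^2+\mu\|e_{S\setminus A}\|^2-2L\|\xi_{S\setminus A}\|\,\|e_{S\setminus A}\|\\
&\ge\mu(1+g)^2\tau^2m-L^2\nu^2f/\mu\\
&=L\tau^2\Big\{\frac{(1+g)^2}\kappa\,m-\frac\kappa{(1+g)^2}\,f\Big\}.
\end{aligned}$$

Since $(1+g)^2>\kappa$ and $m+f>0$, this exceeds $L\tau^2(m-f)=L\tau^2(s-|S|)$. Since $\tau(i)$ is nondecreasing, the penalty of $S$ in (4.1) minus that of $A$ is at least $nL\tau^2(|S|-s)$. Hence $A$ is the unique minimizer. ∎
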